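\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\tcbset{shaded/.style={colback=black!5,colframe=black!5,sharp corners}}
\tcolorboxenvironment{theorem}{shaded}
\tcolorboxenvironment{lemma}{shaded}
\tcolorboxenvironment{proposition}{shaded}
\tcolorboxenvironment{definition}{shaded}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rt}{\mathbf{r}}
\newcommand{\hF}{\mathrm{hF}_{\beta}}
\newcommand{\haug}{h^{\mathrm{aug}}}
\newcommand{\dmax}{d_{\max}}

\title{Never Worse Than the Root:\\ A Short Proof of Optimal Decoding for Hierarchical F-Scores}
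\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical F-scores let a classifier answer with any set of nodes of a label tree, so the best answer must be found among exponentially many. The main theorem of \citet{plaud2025} states that a set maximizing the expected $\hF$-score can be computed in time $\cO(\dmax^2\cdot|\cN|)$, for a tree with $|\cN|$ nodes and depth $\dmax$. We give a short proof of this theorem in full generality. The original argument prunes unlikely nodes and counts those that remain. We replace both steps by one observation: a large prediction has such low precision that predicting the root is better. This also closes a gap, since the pruning rule can discard every optimal prediction when leaves have unequal depths.
\end{abstract}

\section{Introduction}
A bird classifier that hesitates between \textit{Raven} and \textit{Crow} has several sensible answers. It may commit to one species, name both, or fall back on \textit{Corvid}. The hierarchical $\hF$-score \citep{kiritchenko2006,kosmopoulos2015} ranks such answers by adding all ancestors to the prediction and to the true label, and then taking the usual $\mathrm{F}_\beta$-score of the two sets. Given class probabilities, optimal decoding asks for the set of nodes with the largest expected score.

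\citet[Theorem~4.7]{plaud2025} state, as their main theoretical result, that this takes time $\cO(\dmax^2\cdot|\cN|)$. The best prediction of a given size can be found in linear time, so the difficulty is to show that only $\cO(\dmax^2)$ sizes matter. To do so, they compute the change in expected score caused by a single node, derive a probability threshold below which nodes are pruned, and count the surviving nodes level by level.

\medskip\noindent\textbf{Contributions.}
Working in the same setting (Section~\ref{sec:problem}), we bound the size of an optimal prediction directly, by comparing its precision and recall with those of the root. This gives a complete proof of the theorem with no single-node analysis, threshold or counting argument, and an algorithm with no pruning stage (Section~\ref{sec:decoding}). We then give two examples, on which the proof does not depend (Section~\ref{sec:examples}). The first shows that the size bound is nearly attained. The second shows that the original pruning rule is false in general.

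\section{Related work}
Maximizing an expected F-score separately for each prediction size is a classical idea \citep{jansche2007}. \citet{dembczynski2011} and \citet{waegeman2014} observed that, at a fixed size $k$, the objective is a sum of label weights for any distribution, so one should pick the $k$ heaviest labels. Rules for cutting short the search over sizes are known for flat set-valued classification \citep{mortier2021} and for segmentation with conditionally independent labels \citep{dai2023}. \citet{nordstrom2022} bound the volume of optimal segmentations for a soft-label Dice score.

In hierarchical classification, optimal rules are known for the HMC-loss \citep{bi2012} and the tree distance loss \citep{ramaswamy2015}. \citet{bi2011} decode by selecting a heavy rooted subtree of prescribed size. We need only the elementary case of that problem in which weights do not increase away from the root.

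The closest work is \citet{plaud2025}, and we know of no other proof of their $\hF$ theorem. The statement, and the adaptation of the fixed-size weights to trees, are theirs. They also use the root as a benchmark when deriving their threshold. Our contribution is to set this benchmark against a whole prediction, which makes the threshold unnecessary. Their results on single-node prediction are a separate matter and are not discussed here.

\section{Problem formulation}
\label{sec:problem}
\noindent\textbf{Hierarchy.}
We are given a tree with node set $\cN$, root $\rt$ and leaf set $\cL$. A node $n$ has depth $d(n)$, ancestor set $\cA(n)$ and set of leaf descendants $\cL(n)$. Every node counts as its own ancestor and descendant. Let $\dmax\ge1$ be the largest depth and put $D=\dmax+1$. Every leaf $l$ satisfies
\begin{equation}
\label{eq:paths}
\rt\in\cA(l)\qquad\text{and}\qquad|\cA(l)|=d(l)+1\le D.
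\end{equation}

\noindent\textbf{Predictions.}
A prediction is a nonempty set $h\subseteq\cN$. Its augmentation is $\haug=\bigcup_{n\in h}\cA(n)$. We call $h$ \emph{closed} if $h=\haug$, that is, if it contains the parent of each of its non-root nodes. Every augmentation is closed and contains $\rt$.

\begin{definition}\textbf{Hierarchical F-score.}
Let $\beta>0$. The precision and recall of a prediction $h$ for a leaf $l$ are the positive numbers
\[
\mathrm{hPr}(h,l)=\frac{|\haug\cap\cA(l)|}{|\haug|},\qquad
\mathrm{hRe}(h,l)=\frac{|\haug\cap\cA(l)|}{|\cA(l)|},
\]
and its score is
\begin{equation}
\label{eq:score}
\hF(h,l)=\frac{1+\beta^2}{1/\mathrm{hPr}(h,l)+\beta^2/\mathrm{hRe}(h,l)}
=\frac{(1+\beta^2)\,|\haug\cap\cA(l)|}{|\haug|+\beta^2|\cA(l)|}.
\end{equation}
\end{definition}

The empty set would score zero, so nothing is lost by excluding it.

\subsection{Bayes-optimal decoding}

\begin{definition}\textbf{Optimal prediction.}
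Let $p$ be a probability distribution on $\cL$. A prediction is optimal if it maximizes the utility
\[
U(h\mid p)=\sum_{l\in\cL}p(l)\,\hF(h,l).
\]
\end{definition}

We do not assume that the optimum is unique or that the probabilities are positive. As in \citet{plaud2025}, $\beta$ is fixed, and arithmetic operations and comparisons have unit cost. We use one outside result, linear-time selection: the first $k$ of $m$ items in a total order can be found in worst-case time $\cO(m)$ \citep{blum1973}.

\medskip\noindent\textbf{Remark.}
Since $U(h\mid p)=U(\haug\mid p)$, it is enough to search among closed sets. To report a closed set $H$ as a list of mutually exclusive nodes, as \citet{plaud2025} do, keep the nodes of $H$ that have no child in $H$. This takes time $\cO(|\cN|)$ and leaves the augmentation unchanged.

\section{Optimal decoding strategy for hierarchical F-scores}
\label{sec:decoding}

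\subsection{Size of an optimal prediction}
Whatever the true label, at most $D$ predicted nodes are correct. The score therefore tends to zero as the prediction grows, while the root always earns a score of order at least $1/D$.

\begin{lemma}
\label{lem:size}
Every optimal prediction $h$ satisfies $|\haug|\le D\,(1+\beta^2\dmax)$.
\end{lemma}

\begin{proof}
Let $h$ be any prediction and $k=|\haug|$. By \eqref{eq:paths}, for every leaf, $h$ has precision at most $D/k$ and recall at most $1$, whereas $\{\rt\}$ has precision $1$ and recall at least $1/D$. Hence
\begin{equation}
\label{eq:bounds}
U(h\mid p)\le\frac{1+\beta^2}{k/D+\beta^2}
\qquad\text{and}\qquad
U(\{\rt\}\mid p)\ge\frac{1+\beta^2}{1+\beta^2D}.
\end{equation}
If $h$ is optimal, then $U(h\mid p)\ge U(\{\rt\}\mid p)$, so $k/D+\beta^2\le1+\beta^2D$. This is the claim.
\end{proof}

\subsection{General algorithm}
It remains to try each size allowed by Lemma~\ref{lem:size}. Define the number of rounds and the node weights by
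\[
K=\min\bigl\{|\cN|,\ \lfloor D\,(1+\beta^2\dmax)\rfloor\bigr\},
\qquad
\Delta_k(n)=\sum_{l\in\cL(n)}\frac{(1+\beta^2)\,p(l)}{k+\beta^2|\cA(l)|}.
\]

\begin{algorithm}[H]
\caption{Optimal decoding for $\hF$}
\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
  \State compute $\Delta_k(n)$ for all $n\in\cN$
  \State $H_k\gets$ the $k$ nodes with largest $\Delta_k$, ties broken by smaller depth and then by index
  \State $u_k\gets\sum_{n\in H_k}\Delta_k(n)$
\EndFor
\State \Return a set $H_k$ with largest $u_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every hierarchy, every fixed $\beta>0$ and every distribution $p$ on $\cL$, Algorithm~\ref{alg:main} computes an optimal prediction in time $\cO(\dmax^2\cdot|\cN|)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:size}, some closed set with at most $K$ nodes is optimal. It therefore suffices to show that round $k$ finds a best closed set of size $k$, together with its utility, in time $\cO(|\cN|)$.
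\begin{enumerate}
\item \emph{The utility is additive.} Let $H$ be closed with $|H|=k$. Since $n\in\cA(l)$ exactly when $l\in\cL(n)$, Equation~\eqref{eq:score} gives
\begin{equation}
\label{eq:additive}
U(H\mid p)=\sum_{l\in\cL}\ \sum_{n\in H\cap\cA(l)}\frac{(1+\beta^2)\,p(l)}{k+\beta^2|\cA(l)|}
=\sum_{n\in H}\Delta_k(n).
\end{equation}
By construction, $H_k$ maximizes the last sum among all sets of $k$ nodes.

\item \emph{The set $H_k$ is closed.} Weights are nonnegative, and the weight of an internal node is the sum of the weights of its children. A parent thus has at least the weight of its child, and smaller depth, so it is ranked before its child. Hence $H_k$ is closed. By step~1, it is a best closed set of size $k$, and $u_k=U(H_k\mid p)$.

\item \emph{A round takes linear time.} One traversal of the tree computes all depths and, by summing over children, all weights. Linear-time selection then gives $H_k$, and summing its weights gives $u_k$.
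\end{enumerate}
The total time is $\cO(K|\cN|)$, and $K\le(\dmax+1)(1+\beta^2\dmax)=\cO(\dmax^2)$.
\end{proof}

The dependence on $\beta$ is no worse than in \citet{plaud2025}, whose bound on the number of rounds is $D(1+\beta^2D)$.

\medskip\noindent\textbf{Remark.}
The loop can often stop early. The first bound in \eqref{eq:bounds} decreases with $k$, so no later round can help once that bound is at most the best utility found so far. Let $U^*$ be the optimal utility. For $k>(1+\beta^2)D/U^*$ the bound is below $U^*$, so an optimum has already been found and the test applies. With this test the running time is $\cO(\dmax\cdot|\cN|/U^*)$, which saves a factor $\dmax$ when $U^*$ is bounded away from zero.

\section{Examples}
\label{sec:examples}

\subsection{Tightness of the size bound}
The estimates in \eqref{eq:bounds} are crude, yet the bound of Lemma~\ref{lem:size} cannot be lowered by more than $\dmax$.

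\begin{proposition}
\label{prop:tight}
For every $\beta>0$ and $\dmax\ge1$, there are a hierarchy of depth $\dmax$ and a distribution $p$ for which every optimal prediction satisfies
$|\haug|\ge D\,(1+\beta^2\dmax)-\dmax$.
\end{proposition}

Appendix~\ref{app:tight} gives the construction.

\subsection{Pruning in unbalanced hierarchies}
Lemma~4.6 of \citet{plaud2025} asserts that the optimal prediction contains no non-root node $n$ with
\begin{equation}
\label{eq:prune}
\sum_{l\in\cL(n)}p(l)<\frac{1}{1+\beta^2(\dmax(n)+1)},
\qquad\text{where }\dmax(n)=\max_{l\in\cL(n)}d(l).
\end{equation}

\begin{proposition}
\label{prop:counter}
For $\beta=1$, there are a hierarchy of depth $2$ and a distribution $p$ such that every non-root node satisfies \eqref{eq:prune}, but $\{\rt\}$ is not optimal.
\end{proposition}

Appendix~\ref{app:counter} gives the example. On this input, the algorithm described by \citet{plaud2025} keeps only the root and so returns a suboptimal prediction. Their derivation of \eqref{eq:prune} uses $(1+\beta^2)/(1+\beta^2(d_{\min}+1))$ as a lower bound on $U(\{\rt\}\mid p)$, where $d_{\min}$ is the smallest leaf depth. This quantity is in fact an upper bound, which is attained when all leaves have the same depth. The statement of their theorem is unaffected, as Theorem~\ref{thm:main} shows.

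\section{Conclusion}
An optimal prediction is at least as good as the root, and this alone limits its size to $\cO(\dmax^2)$. The classical search over sizes then decodes $\hF$ exactly in time $\cO(\dmax^2\cdot|\cN|)$ on every tree. By Proposition~\ref{prop:tight}, a better bound on the size in terms of the depth cannot improve the order of this running time. Whether sharing work between rounds can do so is a natural next question.

\appendix
\section{Proofs for the examples}

\subsection{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}
Let $m=\lceil\beta^2D\rceil$. Attach $m$ disjoint paths of $\dmax$ nodes to the root, and let $p$ be uniform on the $m$ leaves. Every leaf has $D$ ancestors, and every non-root node has exactly one leaf descendant. By \eqref{eq:additive}, a closed set $H$ with $k$ nodes has utility
\[
U(H\mid p)=\frac{1+\beta^2}{k+\beta^2D}\Bigl(1+\frac{k-1}{m}\Bigr)
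=\frac{1+\beta^2}{m}\cdot\frac{k+m-1}{k+\beta^2D}.
\]
Since $m-1<\beta^2D$, this is strictly increasing in $k$. Every optimal prediction therefore has $\haug=\cN$, and
\[
|\cN|=1+m\,\dmax\ge1+\beta^2D\,\dmax=D\,(1+\beta^2\dmax)-\dmax,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}
Give the root five children. One is a leaf $a$ with $p(a)=0.24$. Each of the other four has two leaf children, each of probability $0.095$. For every non-root node, the left side of \eqref{eq:prune} is at most $0.24$ and the right side is at least $1/4$, so \eqref{eq:prune} holds.

The prediction $\{\rt\}$ scores $2/3$ on $a$ and $1/2$ on every other leaf. The prediction $\{a\}$ scores $1$ on $a$ and $2/5$ on every other leaf. Thus
\[
U(\{\rt\}\mid p)=0.24\cdot\tfrac23+0.76\cdot\tfrac12=0.54
\quad<\quad
U(\{a\}\mid p)=0.24+0.76\cdot\tfrac25=0.544,
\]
and $\{\rt\}$ is not optimal. \qed

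\end{document}
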